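\documentclass{elsarticle}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools,hyperref}
\hypersetup{hidelinks}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Rea}{Re}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\Wr}{Wr}
\DeclareMathOperator{\adj}{adj}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\CP}{\mathbb{CP}}
\newcommand{\Ncr}{\mathcal N}
\title{Counting Critical Points of the Rayleigh Residual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{frontmatter}
\begin{abstract}
We count the critical points of the squared Rayleigh residual of a complex $n\times n$ matrix, $n\ge2$, regarded as a function on projective space. Among the matrices for which this function is Morse, the smallest number of critical points is exactly $3n-2$, and the largest lies between $\binom{n+2}{3}$ and $n^3$. For a complex Ginibre matrix we prove that the expected number is asymptotic to $\frac{8}{3\sqrt\pi}\,n^{3/2}$, and we find the limit of the mean joint density of the critical Rayleigh points and residuals. The same asymptotic formula holds for the expected number of critical points of the Frobenius distance from a complex Ginibre matrix to the hypersurface of matrices with one defective double eigenvalue.
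\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:introduction}

Let $A\in M_n(\C)$, $n\ge2$. For a unit vector $u\in\C^n$ put
\[
 z_A(u)=u^*Au,\qquad R_A(u)=Au-z_A(u)u,\qquad \rho_A(u)=\|R_A(u)\|^2 .
\]
Shen~\cite{Shen} proposed computing eigenpairs by the negative gradient flow of $\rho_A$ on $\CP^{n-1}$, and proved that every local minimum of $\rho_A$ is an eigenline. The remaining critical points are the places where the flow slows down. For a normal matrix with spectrum in general position they are listed in \cite[Theorem~4.7]{Shen}: there is a circle for each pair of eigenvalues and a two-torus for each acute triangle of eigenvalues.

We ask how many critical points there are when $A$ is not normal. For almost every $A$ the function $\rho_A$ is Morse, so their number $\Ncr(A)$ is finite. Its smallest, mean and largest values have three different orders of growth.
\begin{enumerate}
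\item The smallest value of $\Ncr(A)$ in the Morse case is $3n-2$; see Theorem~\ref{thm:min}.
\item If the entries of $A$ are independent standard complex Gaussians, then
\[
 \E\,\Ncr(A)\sim\frac{8}{3\sqrt\pi}\,n^{3/2}\qquad(n\to\infty).
\]
This is our main result, Theorem~\ref{thm:main}. It also locates the critical points. In the mean, their rescaled Rayleigh points $z_A/\sqrt n$ have limiting density $3(1-|\zeta|^2)/(4\pi|\zeta|)$ in the unit disk. Their residuals $\rho_A$ are of order $1$, whereas a Haar-distributed vector has $\rho_A$ of order $n$.
\item The largest value of $\Ncr(A)$ in the Morse case is between $\binom{n+2}3$ and $n^3$; see Theorem~\ref{thm:max}. We do not determine it exactly.
\end{enumerate}

Two bodies of earlier work are close to this question. The first concerns the singular values of $A-zI$. Burke, Lewis and Overton~\cite{BLO} studied critical points of the least one. Alam and Bora~\cite{AB} and Alam, Bora, Byers and Overton~\cite{ABBO} showed that its lowest generalized saddle yields a nearest matrix with a multiple eigenvalue; see \cite{NP} for a recent survey. The critical points of $\rho_A$ come from all the singular values, and they account for all critical points of that distance problem (Corollary~\ref{cor:ED}). Thus we compute asymptotically an average Euclidean distance degree in the sense of~\cite{DHOST}. For generic real symmetric matrices the corresponding count is $\binom n2$, by a theorem of Breiding, Kozhasov and Lerario~\cite{BKL}. We know of no earlier determination of the minimum or the mean for general complex matrices.

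The second is the counting of critical points by the Kac--Rice formula, as in \cite{Fyodorov} for Gaussian landscapes and in \cite{DSZ} for norms of random holomorphic sections of line bundles. Here the field is not Gaussian, and the sign of the Hessian determinant depends on the singular values of a shifted Ginibre matrix on the scale of their spacing. To handle it we express a characteristic function through ratios of characteristic polynomials. This idea comes from the theory of level curvatures of von Oppen~\cite{vO} and Fyodorov and Sommers~\cite{FS}.

Section~\ref{sec:critical} computes the Hessian determinant, and Section~\ref{sec:extremal} treats the extreme values of $\Ncr$. In Section~\ref{sec:ginibre} we state the main theorem and derive an exact formula for the mean density. Section~\ref{sec:char} supplies the averages of characteristic polynomials that this formula requires. In Section~\ref{sec:limit} we find the limit law of the reduced Hessian and complete the proof.

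\section{Critical points of the residual}\label{sec:critical}

This section contains the deterministic facts used in all three counts.

\begin{definition}
A matrix $A$ is a \emph{Morse matrix} if every critical point of $\rho_A$ on $\CP^{n-1}$ is nondegenerate. In this case $\Ncr(A)$ denotes the number of critical points.
\end{definition}

Complete a unit vector $u$ to an orthonormal basis, put $z=z_A(u)$, and write
\[
 A-zI=\begin{pmatrix}0&g^*\\ R&M\end{pmatrix},\qquad g,R\in\C^{n-1}.
\]
Expanding $\rho_A=\rho_{A-zI}$ in the chart $h\mapsto[1:h]$ gives
\begin{equation}\label{eq:expansion}
\begin{gathered}
 \rho_A([1:h])=\|R\|^2+2\Rea(h^*M^*R)+Q(h)+O(\|h\|^3),\\
 Q(h)=\|Mh\|^2-\|R\|^2\|h\|^2-|R^*h|^2-2\Rea\bigl((g^*h)(R^*h)\bigr).
\end{gathered}
\end{equation}
So $[u]$ is critical exactly when $M^*R=0$; compare \cite[Lemma~2.3]{Shen}. If in addition $x=\rho_A(u)>0$, we take $R_A(u)/\sqrt x$ as the second basis vector and obtain
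\begin{equation}\label{eq:form}
 A-zI=\begin{pmatrix}0&b_0&b^*\\ \sqrt x&0&0\\ 0&c&Y\end{pmatrix},
 \qquad Y\in M_N(\C),\quad N=n-2 .
\end{equation}
Let $x_1,\dots,x_N$ be the squared singular values of $Y$, and put
\[
 \chi(t)=\det(Y^*Y-tI)=\prod_j(x_j-t).
\]
Let $b_j$ and $c_j$ be the coordinates of $b$ and $c$ in the right and left singular bases of $Y$, respectively.

\begin{prop}\label{prop:det}
Suppose that $\chi(x)\ne0$, and put
\begin{equation}\label{eq:pq}
 p=\sqrt x\Bigl(1+\frac12\sum_{j=1}^N\frac{|b_j|^2+|c_j|^2}{x_j-x}\Bigr),
 \qquad
 q=b_0-\sum_{j=1}^N\frac{\sqrt{x_j}\,\overline{b_j}c_j}{x_j-x}.
\end{equation}
Then the determinant of the real quadratic form $Q$ is
\[
 \boxed{\det Q=4x\,\chi(x)^2\bigl(p^2-|q|^2\bigr).}
\]
\end{prop}

\begin{proof}
Write $h=(h_1,h')$ and $H=Y^*Y-xI$. By \eqref{eq:expansion} and \eqref{eq:form},
\[
 Q=h'^*Hh'+2\Rea\, h'^*\bigl(Y^*c\,h_1-\sqrt x\,b\,\overline{h_1}\bigr)
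 +(\|c\|^2-2x)|h_1|^2-2\sqrt x\Rea(b_0h_1^2).
\]
The form $h'^*Hh'$ has real determinant $\chi(x)^2$. Complete the square in $h'$ and use $I-YH^{-1}Y^*=-x(YY^*-xI)^{-1}$. The remaining form in $h_1$ is
\[
 -2\sqrt x\,\bigl(p|h_1|^2+\Rea(qh_1^2)\bigr),
\]
whose determinant is $4x(p^2-|q|^2)$.
\end{proof}

\begin{prop}\label{prop:morse}
The Morse matrices form an open set of full measure, on which $\Ncr$ is locally constant. A Morse matrix has simple spectrum. Among its positive-residual critical points, as many have even index as odd index.
\end{prop}

\begin{proof}
Openness and local constancy follow from compactness and the implicit function theorem. At an eigenline $Q(h)=\|Mh\|^2$, which is nondegenerate exactly when the eigenvalue is simple. For $R\ne0$ the map $M\mapsto M^*R$ is a submersion. Hence the pairs $(A,[u])$ with $[u]$ a positive-residual critical point form a manifold $\mathcal Z$ of real dimension $2n^2$. The projection $\mathcal Z\to M_n(\C)$ is singular exactly where $Q$ is degenerate, so Sard's theorem gives full measure. Finally, the $n$ eigenlines have index zero, and the Euler characteristic of $\CP^{n-1}$ is $n$.
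\end{proof}

We also need the relation with singular values noted in \cite[Section~2]{Shen}, in a form that keeps track of nondegeneracy.

\begin{lem}\label{lem:planar}
Let $\Omega\subset\C$ be an open set containing the numerical range of $A$. Suppose that the eigenvalues $t_0(z)<\dots<t_{n-1}(z)$ of $(A-zI)^*(A-zI)$ are simple for all $z\in\Omega$. Then the critical points of $\rho_A$ are in bijection with the pairs $(k,z)$ such that $z\in\Omega$ is a critical point of $t_k$. The bijection preserves degeneracy and nondegeneracy.
\end{lem}

\begin{proof}
On $\Omega\times\CP^{n-1}$ consider
\[
 F(z,[u])=\|(A-zI)u\|^2=\rho_A(u)+|z-z_A(u)|^2 .
\]
For fixed $[u]$ it has one critical point in $z$, which is nondegenerate and has value $\rho_A(u)$. For fixed $z$ it has $n$ critical points in $[u]$, which are nondegenerate and have values $t_k(z)$. Thus both sets in the statement are identified with the critical set of $F$. The Hessians of $\rho_A$ and $t_k$ are Schur complements of invertible blocks in the Hessian of $F$.
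\end{proof}

\section{The smallest and the largest number of critical points}\label{sec:extremal}

A Morse matrix close to a generic normal matrix has at least $n^2$ critical points, because each of the $\binom n2$ critical circles leaves at least two. Far from the normal matrices almost all of them can be removed.

\begin{thm}\label{thm:min}
For every $n\ge2$, the minimum of $\Ncr(A)$ over the Morse matrices $A\in M_n(\C)$ equals $3n-2$.
\end{thm}

The extremal matrix is a perturbation of the truncated annihilation operator. In an orthonormal basis $e_0,\dots,e_{n-1}$ define
\[
 S_\varepsilon e_0=0,\qquad S_\varepsilon e_k=\sqrt{a_k}\,e_{k-1},\qquad a_k=k+\varepsilon k^2 .
\]
Since $\|S_0\|=\sqrt{n-1}$, the disk $\Omega=\{|z|^2<n\}$ contains the numerical range of every matrix close to $S_0$.

\begin{lem}\label{lem:shift}
For small $\varepsilon>0$, the eigenvalues $t_k(z)$ associated with $S_\varepsilon$ are simple on $\overline\Omega$, and each has $z=0$ as its only critical point there. For $k\ge1$ this critical point is nondegenerate.
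\end{lem}

\begin{proof}
Put $B=S_\varepsilon-zI$ and $r=|z|^2$. The matrix $B^*B$ is tridiagonal, with diagonal entries $a_k+r$ and off-diagonal entries of squared modulus $ra_k$. It is irreducible for $r>0$, and diagonal with distinct entries for $r=0$. So its eigenvalues are simple, and they are analytic functions $t_k(r,\varepsilon)$ up to and including $r=0$.

First let $\varepsilon=0$ and $e=e_{n-1}$. Then $[B^*,B]=nee^*-I$ and $e^*B=-ze^*$. If $u$ is a unit eigenvector of $B^*B$ for $t_k$, then
\[
 0=u^*[B^*B,B]u=u^*[B^*,B]Bu=-nz|e^*u|^2-u^*Bu .
\]
Since $z\,\partial_rt_k=\partial_{\bar z}t_k=-u^*Bu$, we obtain
\[
 \partial_rt_k(r,0)=n|e^*u|^2 .
\]
This is positive for $r>0$, because an eigenvector of an irreducible tridiagonal matrix has nonzero last coordinate. For $k=n-1$ it is also positive at $r=0$.

For $1\le k\le n-2$, second-order perturbation theory gives
\[
 \partial_rt_k(0,\varepsilon)=1+\frac{a_k}{a_k-a_{k-1}}-\frac{a_{k+1}}{a_{k+1}-a_k}=2k\varepsilon+O(\varepsilon^2).
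\]
Hence $\partial_\varepsilon\partial_rt_k>0$ near $(0,0)$. Therefore $\partial_rt_k(r,\varepsilon)>\partial_rt_k(r,0)\ge0$ on a fixed interval $0\le r\le r_0$, for all small $\varepsilon>0$. After decreasing $r_0$, we also have $\partial_rt_{n-1}>0$ on $[0,r_0]$, and the identity $t_0=r^n/(t_1\cdots t_{n-1})$ gives $\partial_rt_0>0$ on $(0,r_0]$. On $[r_0,n]$ all the derivatives remain positive for small $\varepsilon$, by compactness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:min}]
A Morse function with $n$ local minima on a closed connected manifold has at least $n-1$ critical points of index one. By Proposition~\ref{prop:morse}, $\Ncr(A)\ge n+2(n-1)$.

For the reverse inequality, fix $\varepsilon$ as in Lemma~\ref{lem:shift}. For small $\delta>0$ put
\[
 A=S_\varepsilon+\delta\,(a_2\cdots a_{n-1})^{-1/2}\,e_{n-1}e_1^* .
\]
Its characteristic polynomial is $f(z)=z^n-\delta z$. The $t_k$ remain simple on $\overline\Omega$. Each of $t_1,\dots,t_{n-1}$ still has exactly one critical point, which is nondegenerate. The critical points of $t_0$ tend to $0$ with $\delta$.

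Write $t_0=|f|^2e^{-\phi}$, where $\phi=\log(t_1\cdots t_{n-1})$ is smooth in $(z,\delta)$. Near $z=0$,
\[
 \partial_zt_0=\overline f\,e^{-\phi}(f'-f\phi_z)
 =\overline f\,e^{-\phi}(1-z\phi_z)\bigl(\Psi^{n-1}-\delta\bigr),
 \qquad
 \Psi=z\Bigl(\frac{n-z\phi_z}{1-z\phi_z}\Bigr)^{1/(n-1)} .
\]
The map $\Psi$ is smooth in $(z,\delta)$ and equals $n^{1/(n-1)}z+O(|z|^2)$. For all small $\delta$ it is therefore a diffeomorphism from a fixed disk about $0$ onto a set containing another fixed disk about $0$. So $\Psi^{n-1}=\delta$ has exactly $n-1$ solutions there, all nondegenerate. None of them is a zero of $f$, since $f$ has simple zeros. Together with the $n$ zeros of $f$, this gives $2n-1$ nondegenerate critical points of $t_0$. By Lemma~\ref{lem:planar}, $A$ is Morse and $\Ncr(A)=(2n-1)+(n-1)$.
\end{proof}

\begin{thm}\label{thm:max}
Every Morse matrix $A\in M_n(\C)$ satisfies $\Ncr(A)\le n^3$, and some Morse matrix satisfies $\Ncr(A)\ge\binom{n+2}3$.
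\end{thm}

\begin{proof}
The complex matrices with a repeated singular value form a semialgebraic set of real codimension three. After a small perturbation, which does not change $\Ncr(A)$, we may therefore apply Lemma~\ref{lem:planar} with $\Omega=\C$. Write $z=z_1+iz_2$ and $\tau=|z|^2-t$. Then
\[
 P(z,t):=\det\bigl((A-zI)^*(A-zI)-tI\bigr)=\det(A^*A-\bar zA-zA^*+\tau I)=:D(z_1,z_2,\tau),
\]
and $D$ has degree $n$. The critical points of the functions $t_k$ give distinct solutions of $P=P_{z_1}=P_{z_2}=0$. At each of them the Jacobian determinant is $\pm P_t^3\det\operatorname{Hess}t_k\ne0$. In the variables $(z_1,z_2,\tau)$ the equations are $D=0$ and $D_{z_i}+2z_iD_\tau=0$ for $i=1,2$. All three have degree at most $n$, so B\'ezout's theorem gives the upper bound.

Three independent uniform points on a circle form an acute triangle with probability $1/4$. Hence some $n$ points span at least $\frac14\binom n3$ acute triangles. Move them slightly so that no three are collinear or form a right triangle, and no four are concyclic. Let $A_0$ be a normal matrix with this spectrum. By \cite[Theorem~4.7]{Shen}, the critical set of $\rho_{A_0}$ consists of $n$ points, $\binom n2$ circles, and one two-torus for each acute triangle. The transverse rates in \cite[Propositions~5.1 and~5.2]{Shen} are nonzero, because the active eigenvalues are affinely independent and no other eigenvalue lies on their critical circle. Thus $\rho_{A_0}$ is Morse--Bott.

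For a Morse matrix $A$ close to $A_0$, eliminating the transverse variables near each component leaves a Morse function on that component. It has at least two critical points on a circle and at least four on a torus. Hence $\Ncr(A)\ge n+2\binom n2+\binom n3=\binom{n+2}3$.
\end{proof}

\section{Critical points for Ginibre matrices}\label{sec:ginibre}

From here on $A$ is a complex Ginibre matrix, that is, its entries are independent with density $\pi^{-1}e^{-|w|^2}$. By Proposition~\ref{prop:morse} it is almost surely Morse. For $|\zeta|<1$ and $x>0$ put
\[
 \psi(\zeta,x)=\frac1{\pi^2}\sqrt{\frac{1-|\zeta|^2}{x}}\,
 \exp\Bigl(-\frac{x|\zeta|^2}{1-|\zeta|^2}\Bigr),
\]
and put $\psi=0$ for $|\zeta|\ge1$. Direct integration gives
\begin{equation}\label{eq:mass}
 \int_0^\infty\psi\,dx=\frac{1-|\zeta|^2}{\pi^{3/2}|\zeta|}\quad(0<|\zeta|<1),
 \qquad \iint\psi\,dx\,d^2\zeta=\frac4{3\sqrt\pi}.
\end{equation}

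\begin{thm}\label{thm:main}
For an $n\times n$ complex Ginibre matrix $A$, as $n\to\infty$,
\[
 \boxed{\E\,\Ncr(A)=\Bigl(\frac8{3\sqrt\pi}+o(1)\Bigr)n^{3/2}.}
\]
More precisely, let $V\subset\C\times(0,\infty)$ be a Borel set. The expected number of critical points $[u]$ of even index with $(z_A(u)/\sqrt n,\rho_A(u))\in V$ is
\[
 n^{3/2}\Bigl(\iint_V\psi\,dx\,d^2\zeta+o(1)\Bigr),
\]
uniformly in $V$. The same formula holds for odd index.
\end{thm}

The proof starts from an exact formula for each $n$. We write $y_\pm=\max(\pm y,0)$.

\begin{prop}\label{prop:KR}
Consider the pairs $(z,x)=(z_A(u),\rho_A(u))$ at the positive-residual critical points of even $(+)$ or odd $(-)$ index. Their mean density with respect to $d^2z\,dx$ is
\begin{equation}\label{eq:KR}
 \frac{4\,e^{-2|z|^2-x}}{\pi\,N!\,(N+1)!}\;\E\Bigl[\chi(x)^2\bigl(p^2-|q|^2\bigr)_\pm\Bigr].
\end{equation}
Here $Y+zI$ is an $N\times N$ Ginibre matrix, and $b_0,b_j,c_j$ are independent standard complex Gaussians, independent of $Y$.
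\end{prop}

\begin{proof}
Put $m=n-1$. The coarea formula for the two projections of the manifold $\mathcal Z$ gives the Kac--Rice formula; see \cite[Chapter~13]{BCSS}. By unitary invariance and \eqref{eq:expansion}, the mean density is the product of four factors, computed at one fixed $u$.

The first is the volume $\pi^m/m!$ of $\CP^m$. The second is the joint density of $z$ and $x=\|R\|^2$, which is
\[
 \frac{e^{-|z|^2}}\pi\cdot\frac{x^{m-1}e^{-x}}{(m-1)!}.
\]
The third is the conditional density of $M^*R$ at $0$. Given $z$ and $R$, this vector is Gaussian with mean $-\bar zR$ and covariance $xI$, so the density is $(\pi x)^{-m}e^{-|z|^2}$. The fourth is the conditional expectation of $(\det Q)_\pm$ given $M^*R=0$. This condition fixes the second row of \eqref{eq:form} and does not affect $b_0,b,c,Y$. Proposition~\ref{prop:det} now gives \eqref{eq:KR}.
\end{proof}

\section{Averages of characteristic polynomials}\label{sec:char}

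Put $a=|z|^2$, and let $\Delta$ denote the Vandermonde determinant. We use one standard fact about $Y$: its squared singular values have joint density proportional to
\begin{equation}\label{eq:jpdf}
 \Delta(x_1,\dots,x_N)\det[\varphi_{i-1}(x_j)]_{i,j=1}^N,
 \qquad \varphi_i(t)=\partial_a^{\,i}\bigl(e^{-t-a}I_0(2\sqrt{at})\bigr).
\end{equation}
This is the deformed Laguerre ensemble of \cite{BP} with all source parameters equal to $a$.

The Laguerre polynomials satisfy
\[
 k!\,L_k(t)=e^t\int_0^\infty y^kJ_0(2\sqrt{yt})\,e^{-y}\,dy,
 \qquad \int_0^\infty k!\,L_k(t)\varphi_0(t)\,dt=(-a)^k .
\]
Consequently
\begin{equation}\label{eq:Pi}
 P_i(t)=e^t\int_0^\infty y^i(y+a)^NJ_0(2\sqrt{yt})\,e^{-y}\,dy\qquad(i=0,1)
\end{equation}
is a polynomial with leading term $(-t)^{N+i}$. It is orthogonal to $\varphi_0,\dots,\varphi_{N-1}$, because $y^i(y+a)^N$ vanishes to order $N$ at $y=-a$. For $w\notin\mathbb R$ put
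\[
 f_w(t)=\frac1{t-w},\qquad r_w(t)=f_w(t)\,\E\frac{\chi(t)}{\chi(w)} .
\]

Determinantal formulas for ratios in ensembles of the form \eqref{eq:jpdf} are known; see \cite{ASW}. We derive the two cases that we need, writing $\Wr$ for the Wronskian in $t$.

\begin{lem}\label{lem:determinantal}
We have $\E\chi=P_0$ and
\begin{equation}\label{eq:two}
 \E\,\chi(t)\chi(t')=\frac{P_0(t)P_1(t')-P_1(t)P_0(t')}{t-t'} .
\end{equation}
For distinct $w_1,w_2\notin\mathbb R$,
\begin{equation}\label{eq:four}
 \frac1{\E\chi(x)^2}\,\E\frac{\chi(x)^4}{\chi(w_1)\chi(w_2)}
 =\frac{\Wr(P_0,P_1,r_{w_1},r_{w_2})}{\Wr(P_0,P_1)\,\Wr(1,t,f_{w_1},f_{w_2})}\bigg|_{t=x}.
\end{equation}
\end{lem}

\begin{proof}
Given a function $g$, we subtract a polynomial of degree less than $N$ in two ways. Let $\hat g$ be the result that vanishes at $x_1,\dots,x_N$, and let $g^\circ$ be the result that is orthogonal to $\varphi_0,\dots,\varphi_{N-1}$.

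The product $\Delta(x_1,\dots,x_N)\det[\hat g_i(t_l)]_{i,l=1}^L$ is the determinant of the functions $1,\dots,t^{N-1}$, $g_1^\circ,\dots,g_L^\circ$ evaluated at $x_1,\dots,x_N,t_1,\dots,t_L$. Integration against $\det[\varphi_{i-1}(x_j)]$ replaces the first $N$ evaluations by integrals against the $\varphi_i$, which makes the matrix block triangular. Therefore
\[
 \E\det[\hat g_i(t_l)]=\det[g_i^\circ(t_l)].
\]
For $g=(-t)^N$, $(-t)^{N+1}$ and $f_w$ we have, respectively,
\[
 \hat g=\chi,\qquad \hat g=-\Bigl(t+\sum_jx_j\Bigr)\chi,\qquad \hat g=\frac{f_w\,\chi}{\chi(w)} .
\]
The corresponding functions $g^\circ$ are $P_0$, then $P_1$ plus a multiple of $P_0$, and, by the case $L=1$, $r_w$. The cases $L=1,2$ give the first two claims. For $L=4$, let all $t_l$ tend to $x$ and use $\Wr(\chi g_1,\dots,\chi g_4)=\chi^4\Wr(g_1,\dots,g_4)$. Division by $\E\chi(x)^2=-\Wr(P_0,P_1)(x)$ gives \eqref{eq:four}.
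\end{proof}

We now pass to the scale of the spacing of the $x_j$. Fix $x>0$ and $0<|\zeta|<1$, and put
\begin{equation}\label{eq:scaling}
 z=\sqrt N\,\zeta,\qquad \kappa=N-a=N(1-|\zeta|^2),\qquad
 \ell=\sqrt{x/\kappa},\qquad \gamma=\sqrt N\,\ell .
\end{equation}
The number $\gamma$ does not depend on $N$.

\begin{lem}\label{lem:local}
Let $\vartheta=2\sqrt{\kappa x}-\pi/4$ and $C_N=N!\,e^{a+x-\gamma^2/2}\pi^{-1/2}(\kappa x)^{-1/4}$. For $t=x+\ell\xi$, locally uniformly in $\xi\in\C$,
\[
 P_0(t)=C_N\bigl(\cos(\vartheta+\xi)+o(1)\bigr),\qquad
 P_1(t)-\kappa P_0(t)=-N\ell\,C_N\bigl(\sin(\vartheta+\xi)+o(1)\bigr).
\]
\end{lem}

\begin{proof}
Let $U+a$ have the gamma distribution with shape $N+1$. By \eqref{eq:Pi},
\[
 P_i(t)=N!\,e^{a+t}\,\E\bigl[U^iJ_0(2\sqrt{Ut});\,U>0\bigr].
\]
The variable $Z=(U-\kappa)/\sqrt N$ has bounded second moment and converges in law to a standard real Gaussian. Since $|J_0(2\sqrt{Ut})|\le e^{C\sqrt{U/N}}$, the event $|Z|>N^{1/10}$ contributes less than any power of $1/N$ to these expectations. On its complement, $2\sqrt{Ut}=2\sqrt{\kappa x}+\xi+\gamma Z+o(1)$ uniformly. The large-argument expansion of $J_0$ then gives
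\[
 J_0(2\sqrt{Ut})=\pi^{-1/2}(\kappa x)^{-1/4}\bigl(\cos(\vartheta+\xi+\gamma Z)+o(1)\bigr).
\]
It remains to use $\E e^{\pm i\gamma Z}\to e^{-\gamma^2/2}$, $\E Ze^{\pm i\gamma Z}\to\pm i\gamma e^{-\gamma^2/2}$ and $\gamma\sqrt N=N\ell$.
\end{proof}

The error terms are holomorphic, so these formulas may be differentiated in $\xi$. The same is true of their consequence under \eqref{eq:two},
\begin{equation}\label{eq:sine}
 \E\,\chi(x+\ell\xi)\chi(x+\ell\xi')=NC_N^2\Bigl(\frac{\sin(\xi-\xi')}{\xi-\xi'}+o(1)\Bigr).
\end{equation}

The next lemma treats a single ratio. Related integral representations for the shifted Ginibre ensemble appear in~\cite{CES}.

\begin{lem}\label{lem:ratio}
Locally uniformly for $\xi\in\C$ and $\pm\Ima\omega>0$,
\[
 \E\,\frac{\chi(x+\ell\xi)}{\chi(x+\ell\omega)}\longrightarrow e^{\pm i(\omega-\xi)} .
\]
\end{lem}

\begin{proof}
By conjugation it suffices to treat $\Ima\omega>0$. We first derive an exact formula. For $\Rea w<0$,
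\[
 \frac1{\chi(w)}=\pi^{-N}\int_{\C^N}e^{w\|v\|^2-\|Yv\|^2}\,dv .
\]
Multiply by $\chi(t)$ and take expectations. The law of $Y$ is invariant under unitary similarity, so we may take $v$ to be $\sqrt\tau$ times the first basis vector. Write $Y=(y,Y')$, where $y$ is the first column. The weight $e^{-\tau\|y\|^2}$ has mean $(1+\tau)^{-N}e^{-a\tau/(1+\tau)}$. Under this weight $y$ is Gaussian with mean $(-z/(1+\tau),0,\dots,0)^T$ and covariance $I/(1+\tau)$. Moreover,
\[
 \chi(t)=\det(Y'Y'^*-tI)+y^*\adj(Y'Y'^*-tI)\,y .
\]
Let $G(t)$ be the mean of the first term. The trace of the adjugate has mean $-G'(t)$. Its first diagonal entry has mean $\widetilde P(t)$, the polynomial $P_0$ for size $N-1$ and the same $a$. Since $\det(Y'Y'^*-tI)=-t\det(Y'^*Y'-tI)$, averaging over the centered first row of $Y'$ gives $G=t(\widetilde P'-\widetilde P)$. Altogether,
\begin{equation}\label{eq:one}
 \E\frac{\chi(t)}{\chi(w)}=\frac{e^{-a}}{(N-1)!}\Bigl(G(t)T_0(w)-G'(t)T_1(w)+a\widetilde P(t)T_2(w)\Bigr),
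\end{equation}
where
\[
 T_k(w)=\int_0^\infty e^{w\tau+a/(1+\tau)}\frac{\tau^{N-1}}{(1+\tau)^{N+k}}\,d\tau .
\]
Rotating the contour to the positive imaginary axis continues \eqref{eq:one} to $\Ima w>0$.

Now let $w=x+\ell\omega$, $\tau=\eta/\ell$ and $\Lambda=\sqrt{\kappa x}$. Deform the contour in $\eta$ into the segment $[0,\frac12]$, followed by the ray from $\frac12$ through $i$. The deformation avoids the singularity $\tau=-1$, and $e^{w\tau}$ decays in the sector swept at infinity.

On the segment, the integrand of $T_k$ has modulus at most
\[
 \exp\Bigl(\tau\Rea w-\frac{\kappa-1}{1+\tau}\Bigr)\le e^{-3\Lambda/2+O(1)} .
\]
On the ray, uniformly, the integrand times $d\tau$ equals
\[
 (1+o(1))\exp\Bigl(\Lambda(\eta-\eta^{-1})+\omega\eta+\gamma^2\bigl(\tfrac12-|\zeta|^2\bigr)\eta^{-2}\Bigr)
 \Bigl(\frac\ell\eta\Bigr)^k\frac{d\eta}\eta .
\]
The function $\eta-\eta^{-1}$ has a saddle at $i$. Its real part $(1-|\eta|^{-2})\Rea\eta$ vanishes at $i$, has negative second derivative along the ray there, is negative elsewhere on the ray, and decreases linearly at infinity. Laplace's method therefore gives
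\[
 T_k(w)=K_N(-i\ell)^k\bigl(e^{i\omega}+o(1)\bigr),\qquad k=0,1,2,
\]
with $K_N\ne0$ independent of $k$ and $\omega$.

The proof of Lemma~\ref{lem:local} also shows that $\widetilde P(x+\ell\xi)=N^{-1}C_N(\cos(\vartheta+\xi)+o(1))$. After removal of a common factor independent of $\xi$ and $\omega$, the three terms in \eqref{eq:one} are thus
\[
 -e^{i\omega}\sin(\vartheta+\xi)+o(1),\qquad -ie^{i\omega}\cos(\vartheta+\xi)+o(1),\qquad O(a\ell^3)=o(1).
\]
Hence the expectation equals $K_N'(e^{i(\omega-\xi)}+o(1))$ for some constants $K_N'$. At $\xi=\omega$ it equals $1$, so $K_N'\to1$.
\end{proof}

\section{The limiting Hessian and the mean count}\label{sec:limit}

Formula~\eqref{eq:KR} involves the law of $(p,q)$ under the weighted expectation
\[
 \E_*[\,\cdot\,]=\frac{\E[\chi(x)^2\,\cdot\,]}{\E\chi(x)^2} .
\]
To describe its limit, consider the Student density and its characteristic function
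\[
 \nu(k)=\frac8{3\pi(1+k^2)^3},\qquad
 \widehat\nu(\theta)=\Bigl(1+|\theta|+\frac{\theta^2}3\Bigr)e^{-|\theta|} .
\]
The second and fourth moments of $\nu$ are $1/3$ and $1$. Let $(k_1,k_2)$ have density $\frac32(k_1-k_2)^2\nu(k_1)\nu(k_2)$, and let $(s_1,s_2,s_3)$ be an independent uniform point on the unit sphere. Put
\[
 p_\infty=\frac{k_1+k_2}2,\qquad q_\infty=\frac{k_1-k_2}2\,(s_1+is_2).
\]

\begin{prop}\label{prop:limit}
In the scaling \eqref{eq:scaling}, the law of $(p,q)/\sqrt\kappa$ under $\E_*$ converges to that of $(p_\infty,q_\infty)$. Moreover, $\E_*|q|^2/\kappa\to2/3$.
\end{prop}

\begin{proof}
Let $\lambda\in\mathbb R$ and $\mu\in\C\setminus\{0\}$, with $|\lambda|\ne|\mu|$. Put $\xi_j=(x_j-x)/\ell$. Gaussian integration over $b_0,b_j,c_j$ in \eqref{eq:pq} gives
\[
 \E\Bigl[e^{2i(\lambda p+\Rea(\bar\mu q))/\sqrt\kappa}\Bigm|Y\Bigr]
 =e^{2i\lambda\ell-|\mu|^2/\kappa}\prod_j\frac{\xi_j^2}{(\xi_j-i\lambda)^2+|\mu|^2(1+\ell\xi_j/x)} .
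\]
The prefactor tends to $1$. The product equals
\[
 \frac{\chi(x)^2}{\chi(x+\ell\omega_1)\chi(x+\ell\omega_2)},
\]
where $\omega_1,\omega_2$ are the roots of the quadratic in the denominator. They converge to $i\theta_1,i\theta_2$, with $\theta_{1,2}=\lambda\pm|\mu|$. So we must find the limit of \eqref{eq:four}.

The right side of \eqref{eq:four} keeps its form in the variable $\xi$, and it depends on $P_0,P_1$ only through their span. By Lemma~\ref{lem:local}, this span has a basis converging to $\cos\xi,\sin\xi$. By Lemma~\ref{lem:ratio}, the limit is
\[
 \Phi=\frac{\Wr(\cos,\sin,r_1,r_2)}{\Wr(1,\xi,f_1,f_2)}\bigg|_{\xi=0}
 =\frac{\Wr(r_1''+r_1,\;r_2''+r_2)}{\Wr(f_1'',f_2'')}\bigg|_{\xi=0},
\]
where now $f_j=(\xi-i\theta_j)^{-1}$ and $r_j=e^{-|\theta_j|-i\xi\operatorname{sgn}\theta_j}f_j$. At $\xi=0$, differentiation gives
\[
 r_j''+r_j=(1+|\theta_j|)e^{-|\theta_j|}f_j'',\qquad
 r_j'''+r_j'=\widehat\nu(\theta_j)f_j''',\qquad
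 f_j'''=\frac3{i\theta_j}f_j'' .
\]
Since $\theta(1+|\theta|)e^{-|\theta|}=-3\widehat\nu'(\theta)$, it follows that
\[
 \Phi=3\,\frac{\widehat\nu(\theta_1)\widehat\nu'(\theta_2)-\widehat\nu'(\theta_1)\widehat\nu(\theta_2)}{\theta_1-\theta_2}.
\]
On the other hand, averaging over the sphere and using the symmetry in $k_1,k_2$, we get
\begin{align*}
 \E\,e^{2i(\lambda p_\infty+\Rea(\bar\mu q_\infty))}
 &=\E\Bigl[e^{i\lambda(k_1+k_2)}\frac{\sin(|\mu|(k_1-k_2))}{|\mu|(k_1-k_2)}\Bigr]\\
 &=\frac3{2i|\mu|}\iint(k_1-k_2)e^{i\theta_1k_1+i\theta_2k_2}\nu(k_1)\nu(k_2)\,dk_1dk_2=\Phi .
\end{align*}
Thus the characteristic functions converge almost everywhere to that of $(p_\infty,q_\infty)$, which implies convergence in law.

For the second moment, \eqref{eq:pq} gives
\begin{equation}\label{eq:q2}
 \E\bigl[\chi(x)^2|q|^2\bigm|Y\bigr]
 =\chi^2\Bigl(1+\sum_j\frac{x_j}{(x_j-x)^2}\Bigr)
 =\chi^2-\chi\chi'+x(\chi'^2-\chi\chi''),
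\end{equation}
with all functions evaluated at $x$. Differentiating \eqref{eq:sine}, we find that $\E_*|q|^2=x\ell^{-2}(\frac13+\frac13+o(1))$, and $x\ell^{-2}=\kappa$.
\end{proof}

\begin{rem}
The pair $(k_1,k_2)$ is the spectrum of a Hermitian $2\times2$ matrix $K$ with density proportional to $\det(I+K^2)^{-3}$. This is a Hua--Pickrell distribution; see~\cite{BO}.
\end{rem}

\begin{lem}\label{lem:constants}
We have $\E p_\infty^2=\E|q_\infty|^2=\frac23$ and $\E(p_\infty^2-|q_\infty|^2)_\pm=\frac14$.
\end{lem}

\begin{proof}
The moments of $\nu$ give $\E p_\infty^2=\frac38(2-\frac29)=\frac23$ and $\E|q_\infty|^2=\frac14(2+\frac69)=\frac23$. So the positive and negative parts have the same mean. Now
\[
 p_\infty^2-|q_\infty|^2=k_1k_2+\tfrac14(k_1-k_2)^2s_3^2,
\]
and $s_3$ is uniform on $[-1,1]$. The negative part vanishes unless $k_1k_2<0$, and then its mean over $s_3$ is $4|k_1k_2|^{3/2}/(3|k_1-k_2|)$. Hence
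\[
 \E(p_\infty^2-|q_\infty|^2)_-=8\int_0^\infty k^{3/2}\nu(k)\,dk\int_0^\infty k^{5/2}\nu(k)\,dk .
\]
Both integrals equal $\frac2{3\pi}\Gamma(\frac54)\Gamma(\frac74)=\frac{\sqrt2}8$.
\end{proof}

These statements are pointwise in $(\zeta,x)$. They do not control large or small $x$, nor the center, edge or exterior of the disk. We cover all these regions at once by integrating a majorant. Let $\mathcal U_N$ be the integral of \eqref{eq:KR} over $\C\times(0,\infty)$, with $(p^2-|q|^2)_\pm$ replaced by $|q|^2$.

\begin{prop}\label{prop:majorant}
As $N\to\infty$, $\displaystyle\ \mathcal U_N\le\Bigl(\frac{32}{9\sqrt\pi}+o(1)\Bigr)N^{3/2}$.
\end{prop}

\begin{proof}
For a symmetric function $K(x,y)$ define
\[
 \mathcal I[K]=\int_0^\infty e^{-x}\Bigl[K-\partial_xK-\frac x2(\partial_x-\partial_y)^2K\Bigr]_{y=x}dx .
\]
Put $m=N+1$. By \eqref{eq:q2},
\[
 \mathcal U_N=\frac4{N!\,m!}\int_0^\infty e^{-2a}\,\mathcal I\bigl[\E\chi(x)\chi(y)\bigr]\,da .
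\]
Formula \eqref{eq:Pi} gives $P_0=\sum_{k\le N}\frac{N!\,a^{N-k}}{(N-k)!}L_k$ and $P_1=\sum_{j\le m}\frac{j\,N!\,a^{m-j}}{(m-j)!}L_j$. Thus \eqref{eq:two} becomes
\begin{equation}\label{eq:laguerre}
 \frac{\E\chi(x)\chi(y)}{N!\,m!}=\sum_{0\le k<j\le m}\frac{(j-k)\,a^{2m-1-j-k}}{(m-k)!\,(m-j)!}K_{kj},
 \qquad K_{kj}=\frac{L_k(x)L_j(y)-L_j(x)L_k(y)}{x-y}.
\end{equation}

We compute $\mathcal I[K_{kj}]$ from the generating function of the Laguerre polynomials. For small $\alpha,\beta$ put $\alpha_1=\alpha/(1-\alpha)$ and $\beta_1=\beta/(1-\beta)$. Then
\[
 \sum_{k,j\ge0}K_{kj}\alpha^k\beta^j
 =\frac{e^{-(\alpha_1+\beta_1)(x+y)/2}}{(1-\alpha)(1-\beta)}\cdot
 \frac{2\sinh\bigl((\beta_1-\alpha_1)(x-y)/2\bigr)}{x-y}.
\]
Applying $\mathcal I$ yields
\begin{align*}
 \sum_{k,j\ge0}\mathcal I[K_{kj}]\alpha^k\beta^j
 &=\frac{\beta_1-\alpha_1}{(1-\alpha)(1-\beta)}
 \Bigl(\frac{2+\alpha_1+\beta_1}{2(1+\alpha_1+\beta_1)}-\frac{(\beta_1-\alpha_1)^2}{6(1+\alpha_1+\beta_1)^2}\Bigr)\\
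 &=\frac{\beta-\alpha}{2(1-\alpha)^2(1-\beta)^2}+\frac\Sigma2-\frac{(\beta-\alpha)\Sigma^2}6,
\end{align*}
where $\Sigma=(\beta_1-\alpha_1)/(1-\alpha\beta)=\sum_{k,j}\operatorname{sgn}(j-k)\alpha^k\beta^j$. For $j\ge k$, the coefficient of $\alpha^k\beta^j$ in the first term is $(j-k)/2$, and in $\Sigma^2$ it is $(k+1)\bigl((j-k-1)_+-k\bigr)$. Therefore
\[
 \mathcal I[K_{k,k+1}]=\frac{k+2}2,\qquad
 \mathcal I[K_{kj}]=\frac{2j+2k+5}6\quad(j\ge k+2).
\]
In particular, $\mathcal I[K_{kj}]\le(2j+2k+5)/6$ whenever $j>k$.

Put $l=2m-j-k$. Integration against $e^{-2a}\,da$ turns the coefficient of $K_{kj}$ in \eqref{eq:laguerre} into
\[
 \frac{j-k}l\binom l{m-k}2^{-l}.
\]
For fixed $l$ these numbers sum to at most $\E|W_l|/(2l)$, where $W_l$ is a simple random walk at time $l$. Since $\E|W_l|\sim\sqrt{2l/\pi}$,
\[
 \mathcal U_N\le4\sum_{l=1}^{2m-1}\frac{\E|W_l|}{2l}\cdot\frac{4m-2l+5}6
 \sim\frac43\int_0^{2m}\frac{2m-l}{\sqrt{2\pi l}}\,dl=\frac{32}{9\sqrt\pi}\,m^{3/2}. \qedhere
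\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\psi_N^\pm(\zeta,x)$ be the density \eqref{eq:KR} with respect to $d^2\zeta\,dx$, where $z=\sqrt N\zeta$, divided by $N^{3/2}$. Define $\psi_N^0$ in the same way, with $|q|^2$ in place of $(p^2-|q|^2)_\pm$. Then $0\le\psi_N^-\le\psi_N^0$.

Fix $0<|\zeta|<1$ and $x>0$. By \eqref{eq:sine} and the identity $x-\gamma^2=-x|\zeta|^2/(1-|\zeta|^2)$,
\[
 \frac{N}{N^{3/2}}\cdot\frac{4e^{-2a-x}\,\E\chi(x)^2}{\pi\,N!\,(N+1)!}\cdot\kappa\longrightarrow4\psi(\zeta,x).
\]
By Proposition~\ref{prop:limit} and Lemma~\ref{lem:constants}, the variables $|q|^2/\kappa$ converge in law under $\E_*$, and their means converge to the mean of the limit. They are therefore uniformly integrable, and so are the smaller variables $(p^2-|q|^2)_-/\kappa$. Using Fatou's lemma for the positive part, we obtain
\begin{equation}\label{eq:pointwise}
 \psi_N^0\to\tfrac83\psi,\qquad \psi_N^-\to\psi,\qquad \liminf\psi_N^+\ge\psi
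 \qquad(0<|\zeta|<1,\ x>0).
\end{equation}

We use Scheff\'e's lemma in the following form. If $f_N,f\ge0$, $\liminf f_N\ge f$ almost everywhere, and $\limsup\int f_N\le\int f<\infty$, then $f_N\to f$ in $L^1$.

By \eqref{eq:mass}, the integral of $\frac83\psi$ is $32/(9\sqrt\pi)$, which is exactly the constant in Proposition~\ref{prop:majorant}. Hence $\psi_N^0\to\frac83\psi$ in $L^1(\C\times(0,\infty))$. Next, $\min(\psi_N^-,\frac83\psi)\to\psi$ in $L^1$ by dominated convergence, while $(\psi_N^--\frac83\psi)_+\le|\psi_N^0-\frac83\psi|$. Thus $\psi_N^-\to\psi$ in $L^1$. Finally, $\iint\psi_N^+=\iint\psi_N^-$ by Proposition~\ref{prop:morse}. So \eqref{eq:pointwise} and Scheff\'e's lemma give $\psi_N^+\to\psi$ in $L^1$.

Dilations are continuous in $L^1$, so $N=n-2$ may be replaced by $n$ in the scaling. This proves the statement about Borel sets. Adding the two parities and the $n$ eigenlines, and using \eqref{eq:mass}, gives the formula for $\E\,\Ncr(A)$.
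\end{proof}

We finish with the nearness problem mentioned in the introduction. Let $\mathcal D\subset M_n(\C)$ be the set of nondiagonalizable matrices with exactly $n-1$ distinct eigenvalues. It is a smooth complex hypersurface, dense in the set of matrices with a multiple eigenvalue.

\begin{cor}\label{cor:ED}
For almost every $A\in M_n(\C)$, the function $T\mapsto\|A-T\|_F^2$ has exactly $\Ncr(A)-n$ critical points on $\mathcal D$. For a complex Ginibre matrix, their expected number is asymptotic to $\frac8{3\sqrt\pi}n^{3/2}$.
\end{cor}

\begin{proof}
Let $T\in\mathcal D$, and let $u,v$ be unit right and left eigenvectors for its double eigenvalue $z$. They are orthogonal, and the tangent space of $\mathcal D$ at $T$ is $\{E:v^*Eu=0\}$. For $A\notin\mathcal D$, the point $T$ is therefore critical exactly when $A=T+\sqrt x\,vu^*$ for some $x>0$ and a suitable phase of $v$. In that case $A-zI$ has the form \eqref{eq:form}. So $[u]$ is a positive-residual critical point of $\rho_A$, and $T=A-R_A(u)u^*$.

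Conversely, at a critical point of the form \eqref{eq:form}, the matrix $A-R_A(u)u^*$ belongs to $\mathcal D$ and has double eigenvalue $z$, provided that $Y$ is invertible with simple spectrum and $b_0\ne b^*Y^{-1}c$. These conditions hold almost surely under the conditional law in the proof of Proposition~\ref{prop:KR}. The same Kac--Rice formula shows that the expected number of critical points violating them is zero. Hence the correspondence is a bijection for almost every $A$, and Theorem~\ref{thm:main} gives the asymptotic formula.
\end{proof}

\end{document}
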